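\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{argmax}
\allowdisplaybreaks

\title{\huge The Exponential Price of KL Regularization in Concave Bandits and RLHF}
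\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kullback--Leibler (KL) regularization is known to improve the sample complexity of bandits and of reinforcement learning from human feedback (RLHF) from $O(1/\epsilon^2)$ to $O(1/\epsilon)$. Those guarantees scale with the metric entropy of the reward class. They therefore leave open what happens when a reward is much easier to maximize than to estimate. We answer this question for concave rewards on a convex body in $\RR^d$, with a log-concave reference policy and no smoothness or coverage assumption. With KL coefficient $1/\eta$, the minimax sample complexity is
$\exp(\widetilde\Theta(d/(1+\eta\epsilon)))$,
for both ratings and preferences. The unregularized problem needs only polynomially many samples, so regularization makes it exponentially harder. The upper bound is attained by an on-policy algorithm that fits no reward model. It rests on the fact that smoothing a policy in its Gaussian random seed for time $\tau$ costs at most $\tau d/\eta$. For jointly concave rewards with Gaussian contexts, including multi-turn problems with linear-Gaussian dynamics, we obtain the law $\exp(\widetilde\Theta((1+d/\eta)/\epsilon))$ when $\eta\epsilon\ge1$. The context dimension enters this exponent only through logarithms.
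\end{abstract}

\section{Introduction}

RLHF maximizes expected reward minus $\eta^{-1}$ times the KL divergence to a reference policy $\pi_0$. \citet{zhao24} asked whether this penalty changes the statistical nature of the learning problem, and showed that it does. For a reward class with covering number $N_{\mathcal R}$, their two-stage algorithm finds an $\epsilon$-optimal policy with about $(\eta^2D^2+\eta/\epsilon)\log N_{\mathcal R}$ samples, where $D$ measures the coverage of $\pi_0$. Later work has extended this fast rate to many settings and has reinforced the view that regularization helps.

These results estimate the reward and then plan with the estimate. For many classes, however, maximization is far cheaper than estimation. The standard example is the class of concave rewards in $\RR^d$. Even its Lipschitz members have metric entropy of order $\epsilon^{-d/2}$ \citep{bron}, yet $\mathrm{poly}(d,1/\epsilon)$ noisy evaluations suffice to find a near-optimal action \citep{fkm}. A regularized learner must return a whole distribution of good actions. This raises the question
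\begin{center}
\emph{Can KL regularization turn a tractable bandit problem into an intractable one?}
\end{center}

On this class, entropy-based bounds are at best exponential in $d$ for every $\eta$. They cannot be tight throughout, since the problem becomes easy as $\eta\to\infty$. We therefore also ask
\begin{center}
\emph{How many samples does the regularized problem need when concavity is all that is known?}
\end{center}

We answer both questions, the second up to logarithmic factors in the exponent. The answer is governed by $\eta\epsilon/d$, which is the KL error allowed per action coordinate.

\subsection{Our Contributions}

\begin{itemize}[leftmargin=*]
\item In Section~\ref{sec:lower}, we prove a lower bound of $\exp(\Omega(d\min\{1,\log(1/\epsilon)/(\eta\epsilon)\}))$ samples. It is exponential in $d$ even when $\eta$, $\epsilon$ and the density ratio of the optimal policy to $\pi_0$ are constants, and even when rewards are observed without noise.
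\item In Sections~\ref{sec:alg} and~\ref{sec:upper}, we give an on-policy algorithm that uses $\binom{d+k}{k}\mathrm{poly}(d/\epsilon)$ samples, where $k=O(d\log(d/\epsilon)/(\eta\epsilon))$. It applies to every convex body, every log-concave reference policy and every concave reward with values in $[0,1]$. The bound contains no covering number, coverage coefficient, Lipschitz constant or condition number. To our knowledge, it is the first subexponential bound for learning such general log-concave distributions to KL error $o(d)$.
\item In Section~\ref{sec:context}, we prove upper and lower bounds that match in the same sense for Gaussian contexts and multi-turn interaction. For Lipschitz rewards and $\eta\ge d$, the sample size is polynomial in the dimensions and the horizon at every fixed accuracy.
\item In Section~\ref{sec:rlhf}, we show that the bandit bounds also hold under Bradley--Terry preference feedback.
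\end{itemize}

\subsection{Previous Understanding of KL Regularization in RL}

Following \citet{zhao24}, \citet{zhao25} obtained logarithmic regret by optimism, with a bound that depends on the eluder dimension and on $\log N_{\mathcal R}$. \citet{wu25} and \citet{wang26} analyzed greedy sampling for finite reward classes. \citet{foster25} and \citet{kim26} studied exploration and coverage for linear softmax policies. Sharp rates are available for finitely many arms \citep{ji26} and for tabular Markov decision processes (MDPs) \citep{liu26}. In all these models the statistical size of the class is treated as an acceptable cost. Our lower bound is consistent with these results. It shows that regularization can force the learner to pay an exponential estimation cost that the unregularized problem avoids.

\section{Additional Related Work}

\paragraph{Bandit Convex Optimization} Without regularization, the regret is $\widetilde O(\mathrm{poly}(d)\sqrt T)$ \citep{agarwal13,bubeck21}. Our algorithm uses a version of the one-point gradient estimate of \citet{fkm} and the regularized dual averaging method of \citet{xiao10}. Hiding bits in the caps of a convex body is a classical device for lower bounds \citep{dudley74,bron}; see \citet{goyal09} for the hardness of learning convex bodies. We choose the depth and frequency of the caps to obtain the dependence on $\eta$ and $\epsilon$.

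\paragraph{Sampling and Variational Inference} A single draw from a log-concave distribution costs polynomially many evaluations of its density \citep{lv07,kook25}; see \citet{chen26} for noisy evaluations. A trained policy must produce its draws with no further evaluations, which is the task of variational inference. Guarantees for black-box variational inference usually concern the best member of a location-scale family \citep{kmg23}. Optimizing over triangular transport maps goes back to \citet{marzouk12}. The convexity of such problems for log-concave targets was used by \citet{kim13} and is a form of displacement convexity \citep{mccann97}. \citet{zech22} approximate triangular maps by polynomials when the densities are analytic. We use convexity in place of regularity.

\paragraph{Low-Degree Learning and Stochastic Control} Learning by way of noise stability and Hermite truncation is a well-known method \citep{kos08}. \citet{bk25} use low-degree polynomials for Lipschitz regression under log-concave measures. We apply the noise operator to the policy and never approximate the reward. In multistage convex programming, the standard bounds are exponential in the horizon \citep{sn05} or in the state dimension \citep{lan22}. Polynomial decision rules have been used as a practical alternative \citep{bk11}.

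\section{KL-Regularized Bandits with Concave Rewards}\label{sec:bandit}

Throughout, $c$ and $C$ denote positive universal constants, which we do not optimize. We write $|\cdot|$ for the Euclidean norm and $\gamma$ for the standard Gaussian measure. The notation $\widetilde\Theta$ hides powers of the logarithms of the dimensions and of $1/\epsilon$.

\subsection{Problem Setup}

The action set is a known convex body $\cA\subset\RR^d$. The reference policy is a known density $\pi_0\propto e^{-U}$ on $\cA$, where $U$ is convex and lower semicontinuous with $\min U=0$. The unknown reward $R:\cA\to[0,1]$ is concave. In each round the learner picks an action $a_t$ and observes a rating $r_t\in[0,1]$ with conditional mean $R(a_t)$. At the end it outputs a policy $\hat\pi$.

The objective is that of \citet{zhao24}:
\begin{equation}\label{eq:obj}
Q(\pi)=\E_{a\sim\pi}R(a)-\eta^{-1}\KL(\pi\|\pi_0).
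\end{equation}
Its maximizer is $\pi^*\propto\pi_0e^{\eta R}$. The suboptimality gap of $\pi$ is $Q(\pi^*)-Q(\pi)=\eta^{-1}\KL(\pi\|\pi^*)$; see Lemma~\ref{lem:gibbs}.

\begin{definition}[Minimax sample complexity]
$T^*(d,\eta,\epsilon)$ is the least $T\ge1$ with the following property. For every $(\cA,\pi_0)$, some algorithm with $T$ rounds has expected gap at most $\epsilon$ for every concave reward and every rating distribution as above.
\end{definition}

\subsection{Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
If $\max\{\epsilon,1/\eta\}\le c$ and $\max\{1,\eta\epsilon\}\le cd$, then
\[
\log T^*(d,\eta,\epsilon)\ \ge\ c\,d\,\min\Big\{1,\frac{\log(1/\epsilon)}{\eta\epsilon}\Big\}.
\]
This holds with $\pi_0$ uniform on a polytope, and even if $r_t=R(a_t)$ exactly.
\end{theorem}

\begin{remark}
Take $\eta$ and $1/\epsilon$ to be large constants. Then $\pi^*/\pi_0\le e^\eta$ is bounded, yet $e^{\Omega(d)}$ samples are needed. For the same rewards, $\mathrm{poly}(d)$ samples suffice without regularization.

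The theorem also bounds cumulative regret, since a learner can output the policy of a uniformly random round. For large $\eta$ and $d$, and for $2\le T\le e^{cd}$, the regularized regret is at least $cT\min\{1,d/(\eta\log T)\}$.
\end{remark}

\subsection{The Proposed Algorithm}\label{sec:alg}

\paragraph{Preprocessing} We may assume that $0\le U\le\Lambda$ on $\cA$. For a general $\pi_0$, we restrict $\cA$ to $\{U\le\Lambda\}$ with $\Lambda=2(\eta+d+\log(8/\epsilon^2))$. After an affine change of coordinates (Lemma~\ref{lem:facts}), we may also assume that
\[
[-1,1]^d\subset\cA\subset\{a:|a|\le\varrho\},\qquad \varrho=d^{3/2}.
\]

\paragraph{Policies as maps} We generate an action from a Gaussian seed $w=z\in\RR^d$. A measurable map $M$ with values in $\cA$ almost everywhere is \emph{triangular} if $M_i$ depends only on $z_1,\dots,z_i$. Such a map is an autoregressive sampler. Maps are regarded as elements of $L^2(\gamma;\RR^d)$, with norm $\|\cdot\|$. The Ornstein--Uhlenbeck operator is
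\[
P_\tau M(w)=\E_{w'\sim\gamma}M\big(e^{-\tau}w+\sqrt{1-e^{-2\tau}}\,w'\big).
\]
We optimize over a convex set $\cS$ of smoothed maps, on which the entropy is measured by a concave functional $\cE$:
\[
\cS=\{S=P_\tau M:\ M\text{ triangular},\ \partial_{z_i}S_i\ge0\text{ for all }i\},
\qquad
\cE(S)=\sum_{i=1}^d\E\log\partial_{z_i}S_i(w).
\]
Every $S\in\cS$ is smooth and triangular, and takes values in $\cA$.

Let $u\in[-1,1]^d$ have density $\varphi(u)=\prod_i\frac{15}{16}(1-u_i^2)^2$, and put $\psi=-\nabla\log\varphi$. Then $\E\psi(u)=0$ and $\E|\psi(u)|^2=10d$. The policy $\pi_S$ plays $(1-\xi)S(w)+\xi u$, with $w$ and $u$ independent. Finally, let $K(w,w')=\sum_{|\alpha|\le k}H_\alpha(w)H_\alpha(w')$, where $H_\alpha$ are the orthonormal Hermite polynomials and $|\alpha|$ is the total degree.

\begin{algorithm}[t]
\caption{Smoothed-Seed Policy Gradient (SSPG)}\label{alg}
\begin{algorithmic}[1]
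\State \textbf{Input:} $\eta$, $\cA$, $U$, and the parameters in \eqref{eq:par}.
\For{$t=1,\dots,T$}
\State Compute $S_t=\argmax_{S\in\cS}\big\{\sum_{j<t}\ip{\hat g_j}{S}+t\,\cE(S)/\eta-\lambda\|S\|^2/2\big\}$.\label{line:plan}
\State Draw $w_t\sim\gamma$ and $u_t\sim\varphi$. Play $a_t=(1-\xi)S_t(w_t)+\xi u_t$ and observe $r_t$.
\State Set $\hat g_t(\cdot)=\frac{1-\xi}{\xi}\big(r_t-U(a_t)/\eta\big)\,\psi(u_t)\,K(w_t,\cdot)$.
\EndFor
\State \textbf{Output} $\pi_{S_t}$ for a uniformly random $t\in\{1,\dots,T\}$.
\end{algorithmic}
\end{algorithm}

\paragraph{Parameters} With $p=0$ and $\Gamma=d/\eta$ in the present setting, we take
\begin{equation}\label{eq:par}
\begin{gathered}
B=1+\frac{\Lambda+d}{\eta},\quad \tau=\frac{\epsilon}{5\Gamma},\quad \xi=\frac{\epsilon}{30B},\quad A=\frac{2000\,d^2B^2}{\epsilon^2},\quad k=\Big\lfloor\frac{\log A}{\tau}\Big\rfloor,\\
N=(k+1)\binom{p+d+k}{k},\quad T=\lceil A^2N\rceil,\quad L=\frac{2B\sqrt{10d}}{\xi},\quad \lambda=\frac{L\sqrt{NT}}{\varrho}.
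\end{gathered}
\end{equation}
Each action is drawn from the current policy. Line~\ref{line:plan} is a fully specified concave program and uses no samples. It plays the role of a planning oracle, and we make no claim about its running time.

\subsection{Theoretical Guarantees}\label{sec:upper}

\paragraph{Review of previous analysis} \citet{zhao24} bound the gap by $\eta$ times the squared error of a reward estimate under an intermediate Gibbs policy. They then control this error by coverage and a sup-norm covering number. For bounded concave rewards that covering number is infinite, so a different decomposition is needed.

\paragraph{Sharper results and analysis}

\begin{theorem}\label{thm:upper}
For all $d\ge1$, $\eta>0$ and $\epsilon\in(0,1/2]$,
\[
T^*(d,\eta,\epsilon)\le\binom{d+k}{k}\Big(\frac d\epsilon\Big)^{C}
\qquad\text{for an integer }0\le k\le\frac{Cd\log(d/\epsilon)}{\eta\epsilon}.
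\]
The same number of samples suffices if only $R-U/\eta$ is concave, that is, if $\pi^*$ is log-concave.
\end{theorem}

Since $\binom{d+k}{k}\le\min\{(d+1)^k,(k+1)^d\}$, Theorems~\ref{thm:lower} and~\ref{thm:upper} give our main result.

\begin{corollary}\label{cor:main}
Under the conditions of Theorem~\ref{thm:lower},
\[
\frac{c\,d}{1+\eta\epsilon}\ \le\ \log T^*(d,\eta,\epsilon)\ \le\ \frac{C\,d\log^2(d/\epsilon)}{1+\eta\epsilon}.
\]
\end{corollary}

When $\epsilon\le1/d$, the exponents in the two theorems differ by only one logarithmic factor. The upper bound is quasi-polynomial when $\eta\epsilon$ is a constant multiple of $d$, and polynomial once $\eta\epsilon\ge d\log(d/\epsilon)$. We outline the two parts of its proof here and give the details in Appendix~\ref{app:upper}.

\paragraph{Part I: Smoothing the seed} Every policy with a density is the law of $M(w)$ for a triangular map $M$ that is monotone in its diagonal variables. The map $P_\tau M$ averages $M$. By concavity, this cannot decrease the expectation of $R-U/\eta$. Its diagonal derivatives are at least $e^{-\tau}$ times the averaged derivatives of $M$. By concavity of the logarithm, the entropy drops by at most $\tau$ per coordinate.

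\begin{lemma}\label{lem:smooth}
For every policy $\pi$ and every $\tau>0$, there is $S\in\cS$ such that the law of $S(w)$ has objective value at least $Q(\pi)-\tau d/\eta$.
\end{lemma}

\paragraph{Part II: Estimating only low-degree gradients} The operator $P_\tau$ multiplies Hermite coefficients of degree $j$ by $e^{-\tau j}$. Above degree $k\approx\tau^{-1}\log(d/\epsilon)$, all maps in $\cS$ are therefore nearly zero. It suffices to estimate the gradient up to degree $k$, and one rating gives an unbiased estimate whose variance is proportional to $N$. We truncate only the gradient, so every policy stays inside $\cA$. The choice $\tau\asymp\eta\epsilon/d$ gives the theorem.

\subsection{Result with Contexts and Multiple Turns}\label{sec:context}

Let each episode have a context $x\sim N(0,I_p)$ that is revealed gradually. Fix $0\le p_1\le\dots\le p_d\le p$. The coordinate $a_i$ is chosen after seeing $x_{\le p_i}$, so a policy is a density on $\cA$ of the form
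\[
\pi(a|x)=\prod_{i=1}^d\pi_i(a_i\,|\,a_{<i},x_{\le p_i}).
\]
At the end of the episode the learner sees all of $x$ and one rating with conditional mean $R(x,a)$. The objective is $Q(\pi)=\E[R(x,a)-\eta^{-1}\log(\pi(a|x)/\pi_0(a))]$, and the gap is measured from $\sup_\pi Q(\pi)$.

\begin{assumption}\label{ass:ctx}
$R$ is jointly concave on $\RR^p\times\cA$. Both $R(x,a)$ and the rating are bounded in absolute value by $\omega(x)=1+|x|/\sqrt p$. For $p=0$ we set $\omega=1$.
\end{assumption}

The case $p_i=p$ is a contextual bandit. The model also contains finite-horizon MDPs in which the next state is a known affine function of the state, the action and observable Gaussian noise. There, $x$ collects the noise and $a$ collects the actions of all steps. Since the states are affine in $(x,a)$, every concave Lipschitz trajectory reward satisfies Assumption~\ref{ass:ctx} after rescaling.

Algorithm~\ref{alg} needs only three changes. The seed becomes $w=(x,z)$. A triangular map has $M_i$ depending only on $(x_{\le p_i},z_{\le i})$. For $p>0$ we set $\Gamma=d/\eta+5$.

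Let $T^*_p(d,\eta,\epsilon)$ be the minimax number of episodes under Assumption~\ref{ass:ctx}, for uniform reference policies and context dimension at most $p$. Proposition~\ref{prop:main} covers other reference policies.

\begin{theorem}\label{thm:ctx}
If $\epsilon\le c$, $\eta\epsilon\ge1$ and $p\ge1/\epsilon$, then
\[
\frac{c}{\epsilon}\Big(1+\frac d\eta\Big)\ \le\ \log T^*_p(d,\eta,\epsilon)\ \le\ \frac{C}{\epsilon}\Big(1+\frac d\eta\Big)\log^2\frac{p+d}{\epsilon}.
\]
The lower bound already holds for contextual bandits. The upper bound holds for every $p$.
\end{theorem}

\begin{corollary}\label{cor:lip}
Suppose that Assumption~\ref{ass:ctx} holds, $\pi_0$ is uniform, $\cA$ has diameter at most $1$, and $R$ is $1$-Lipschitz in $a$. If $\eta\ge d$ and $\epsilon\le1/2$, then $(p+d+1)^{O(\epsilon^{-1}\log(1/\epsilon))}$ episodes suffice for expected gap $\epsilon$.
\end{corollary}

\section{Reinforcement Learning from Preference Feedback}\label{sec:rlhf}

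\subsection{Problem Setup}

We return to the objective \eqref{eq:obj} with a concave reward $R:\cA\to[0,1]$. In each round the learner now submits two actions $a,a'$. It observes one bit, drawn independently from the Bradley--Terry model with mean $\sigma(R(a)-R(a'))$, where $\sigma(v)=1/(1+e^{-v})$. Let $T^*_{\mathrm{pref}}(d,\eta,\epsilon)$ be the minimax number of comparisons.

\subsection{Theoretical Guarantees}

\begin{theorem}\label{thm:pref}
Theorems~\ref{thm:lower} and~\ref{thm:upper}, and hence Corollary~\ref{cor:main}, hold with $T^*_{\mathrm{pref}}$ in place of $T^*$.
\end{theorem}

The algorithm replaces each rating by repeated comparisons with a fixed action. This works because the mean of its gradient estimate is unchanged when a constant is added to the reward.

\section{Conclusions and Future Work}

For concave rewards, KL regularization replaces polynomial sample complexity by $\exp(\widetilde\Theta(d/(1+\eta\epsilon)))$. The lower bound persists under good coverage and without noise. The upper bound needs neither a reward model nor any smoothness.

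Two questions remain open. First, our bounds differ by logarithmic factors in the exponent. For $\epsilon=1/d$ and $\eta\epsilon=\delta d$ with a small constant $\delta$, they place the sample complexity between $d^{\Omega(1/\delta)}$ and $d^{O(\log d/\delta)}$. Second, we have not shown that line~\ref{line:plan} of Algorithm~\ref{alg} can be implemented in time polynomial in the sample size.

\appendix

\section{Proofs from Section~\ref{sec:bandit}}

\subsection{Proof of Theorem~\ref{thm:lower}}

For $b\ge2$, let $\{v_i\}$ be a maximal set of unit vectors in $\RR^b$ with pairwise distances at least $1/8$. Then $\ip{v_i}{v_j}\le127/128$ for $i\ne j$. By maximality, every unit vector has inner product at least $127/128$ with some $v_i$. Hence the polytope
\[
\cK=\{y:\ip{v_i}{y}\le1\text{ for all }i\}
\]
contains the unit ball and lies in the ball of radius $128/127$. Let $\mu$ be the uniform distribution on $\cK$. For $0<s\le1/256$, define the caps $C_i=\{y\in\cK:\ip{v_i}{y}>1-s\}$.

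\begin{lemma}[Geometry of the caps]\label{lem:caps}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item All caps containing a given point lie within distance $1/3$ of that point. Their union has $\mu$-measure at most $3^{-b}$.
\item The map $y\mapsto(1-128s)y+128s\,v_i$ sends $C_i$ into $C_i\setminus\bigcup_{j\ne i}C_j$. Consequently $\sum_i\mu(C_i)\le e^{256sb}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $y\in C_i$ we have $|y-v_i|^2\le(128/127)^2-1+2s<1/36$. So each cap has diameter at most $1/3$. The measure bound follows because $\cK$ contains the unit ball.

(b) The image $y'$ of $y\in C_i$ lies in $\cK$ and satisfies $\ip{v_i}{y'}>1-s$. For $j\neq i$,
\[
\ip{v_j}{y'}\le(1-128s)+127s=1-s.
\]
The images of the caps are therefore disjoint, and $\sum_i\mu(C_i)\le(1-128s)^{-b}\le e^{256sb}$.
\end{proof}

\begin{lemma}\label{lem:block}
Let $m,b$ be positive integers and let $\ell\ge8$. Suppose that $mb\le d$, $b\ge256\ell$ and $\eta/m\ge e^{258\ell}/2$. There are a polytope with the uniform reference policy and a distribution over concave rewards with the following property. Every algorithm that evaluates $R$ exactly at no more than $2e^{b/2}$ actions has expected gap at least $m\ell/(4\eta)$.
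\end{lemma}

\begin{proof}
Put $s=\ell/b$ and $q=e^{-256\ell}/100$. For a vector $\theta$ of independent Bernoulli$(q)$ bits, define
\[
f_\theta(y)=\max_i\ \theta_i\,\frac{(\ip{v_i}{y}-1+s)_+}{s},\qquad y\in\cK.
\]
This function is convex and takes values in $[0,1]$. Its value at $y$ depends only on the bits of the caps containing $y$. Let $\cA=\cK^m\times[0,1]^{d-mb}$, and write $a^j$ for the $j$th block of $a$. With independent copies $\theta^1,\dots,\theta^m$, set
\[
R(a)=1-\frac1m\sum_{j=1}^mf_{\theta^j}(a^j).
\]

\emph{The optimal value.} By Lemma~\ref{lem:gibbs}, $Q(\pi^*)=1+\eta^{-1}\sum_j\log Z_{\theta^j}$, where $Z_\theta=\E_\mu e^{-\eta f_\theta/m}$. Let $X=\mu(f_\theta>0)$. Lemma~\ref{lem:caps}(b) gives $\E X\le qe^{256\ell}=1/100$. We have $Z_\theta\ge1-X$. Since $f_\theta$ vanishes on $(1-s)\cK$, we also have $Z_\theta\ge(1-s)^b\ge e^{-2\ell}$. Using the first bound when $X\le1/2$ and the second otherwise, we get $\log Z_\theta\ge-4\ell X$. Thus
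\begin{equation}\label{eq:opt}
\E Q(\pi^*)\ge1-\frac{m\ell}{25\eta}.
\end{equation}

\emph{The learner's value.} Whenever $a$ is queried, reveal for each block $j$ the bits of all caps containing $a^j$. These bits determine $R(a)$. Each choice of bits to reveal depends only on previously revealed bits and on the learner's randomness. Given the full transcript, the remaining bits are therefore still independent Bernoulli$(q)$ variables.

Let $\bar f_j$ be the conditional mean of $f_{\theta^j}$. By Lemma~\ref{lem:caps}(a), the union of the revealed caps in block $j$ has measure at most $2e^{b/2}3^{-b}\le e^{-\ell/2}$. The set $(1-s/2)\cK$ also has measure at most $e^{-\ell/2}$. A point $y$ outside these two sets satisfies $\ip{v_i}{y}>1-s/2$ for some unrevealed cap $C_i$, so $\bar f_j(y)\ge q/2$. Since $\eta q/m\ge e^{2\ell}/200\ge\ell$, it follows that
\[
\E_\mu e^{-\eta\bar f_j/m}\le3e^{-\ell/2}.
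\]
The output $\hat\pi$ is determined by the transcript, and $Q$ is affine in the reward. Lemma~\ref{lem:gibbs}, applied to the conditional mean reward, gives
\[
\E Q(\hat\pi)\le1+\frac m\eta\Big(\log3-\frac\ell2\Big).
\]
Together with \eqref{eq:opt}, this shows that the expected gap is at least $(m/\eta)(\ell/2-\ell/25-\log3)\ge m\ell/(4\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
First suppose that $1\le\eta\epsilon\le d/8192$. Set
\[
\ell=\min\Big\{\frac{\log(1/\epsilon)}{258},\,8\eta\epsilon\Big\},\qquad m=\Big\lceil\frac{8\eta\epsilon}{\ell}\Big\rceil,\qquad b=\Big\lfloor\frac dm\Big\rfloor.
\]
For $\epsilon$ below a universal constant we have $\ell\ge8$. Also $m\le16\eta\epsilon/\ell\le2\eta\epsilon$. Hence
\[
\frac\eta m\ge\frac1{2\epsilon}\ge\frac{e^{258\ell}}2,\qquad b\ge\frac{d\ell}{32\eta\epsilon}\ge256\ell.
\]
By Lemma~\ref{lem:block}, every algorithm with $T\le e^{b/2}$ rounds has expected gap at least $2\epsilon$ on some instance. Therefore $\log T^*\ge d\ell/(64\eta\epsilon)$, which is the claimed bound.

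If $\eta\epsilon<1$, apply this result at the larger accuracy $1/\eta$. Then $\ell=8$ and $\log T^*\ge d/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We work in the model of Section~\ref{sec:context}, which contains the bandit model as the case $p=0$. We use only the following conditions:
\begin{equation}\label{eq:cond}
U\text{ is convex},\quad 0\le U\le\Lambda,\quad G:=R-U/\eta\text{ is jointly concave},\quad |R|\le\omega,\quad |r_t|\le\omega(x_t).
\end{equation}
They imply $|G|\le B\omega$. Note that $\E\omega(x)\le2$, $\E\omega(2x)\le3$ and $\E\omega(x)^2\le4$.

The change of coordinates in Lemma~\ref{lem:facts}(a) is lower triangular, so it preserves both the set of policies and the objective. Let $h(\pi)=-\E\log\pi(a|x)$, and let $h_\gamma$ be the entropy of $N(0,I_d)$. After subtracting a constant from $Q$, we may write
\[
Q(\pi)=\E\,G(x,a)+(h(\pi)-h_\gamma)/\eta.
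\]

\begin{lemma}\label{lem:basic}
The set $\cS$ is compact in $L^2(\gamma;\RR^d)$. On $\cS$, the functional $\cE$ is upper semicontinuous and bounded above. If $\cE(S)>-\infty$, then the conditional entropy of $S(x,z)$ given $x$ is $h_\gamma+\cE(S)$.
\end{lemma}

\begin{proof}
The triangular maps form a closed, bounded and convex subset of $L^2(\gamma;\RR^d)$, which is therefore weakly sequentially compact. Suppose that $M^n\to M$ weakly. By Lemma~\ref{lem:facts}(b), the maps $P_\tau M^n$ and their first derivatives are uniformly bounded and converge pointwise to those of $P_\tau M$. Dominated convergence gives compactness, and Fatou's lemma gives upper semicontinuity.

If $\cE(S)>-\infty$, then each $\partial_{z_i}S_i$ is positive almost everywhere. So $S_i$ is strictly increasing in $z_i$ for almost every value of its other arguments. For almost every $x$, induction over the coordinates shows that $S(x,\cdot)$ is injective on a set of full measure. Its Jacobian determinant is $\prod_i\partial_{z_i}S_i$. The entropy formula follows by a change of variables.
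\end{proof}

The next lemma, together with Lemma~\ref{lem:basic}, gives Lemma~\ref{lem:smooth} when $p=0$.

\begin{lemma}[General form of Lemma~\ref{lem:smooth}]\label{lem:smooth2}
For every policy $\pi$ with $Q(\pi)>-\infty$, there is $S\in\cS$ such that
\[
\E\,G(x,S(w))+\cE(S)/\eta\ge Q(\pi)-\tau\Gamma.
\]
\end{lemma}

\begin{proof}
Let $M$ be the Knothe--Rosenblatt map of $\pi$. That is, $M_i(x,z)$ is the quantile of $\pi_i(\cdot\,|\,M_{<i},x_{\le p_i})$ at level $\gamma((-\infty,z_i])$. Then $M$ is triangular, $M_i$ is nondecreasing in $z_i$, and $M(x,z)\sim\pi(\cdot|x)$. Put $S=P_\tau M$.

\emph{Entropy.} Let $M_i'$ be the almost-everywhere derivative of $M_i$ in $z_i$, and let $\gamma_1$ be the standard normal density. The conditional distribution function at $M_i$ equals $\gamma((-\infty,z_i])$. Differentiating this identity gives
\[
\pi_i(M_i\,|\,M_{<i},x_{\le p_i})\,M_i'=\gamma_1(z_i)\quad\text{almost everywhere}.
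\]
Hence $\sum_i\E\log M_i'=h(\pi)-h_\gamma$. Each $\log M_i'$ is integrable: its positive part is integrable because $\cA$ is bounded, and $h(\pi)$ is finite.

The distributional derivative of a monotone function dominates its pointwise derivative. Therefore $\partial_{z_i}S_i\ge e^{-\tau}P_\tau M_i'\ge0$, and $S\in\cS$. Jensen's inequality and the invariance of $\gamma$ under $P_\tau$ give
\begin{equation}\label{eq:ent}
\cE(S)\ge-\tau d+\sum_i\E\,P_\tau(\log M_i')=h(\pi)-h_\gamma-\tau d.
\end{equation}

\emph{Reward.} Put $\rho=e^{-\tau}$. The operator $P_\tau$ sends the map $w\mapsto(x,M(w))$ to $w\mapsto(\rho x,S(w))$. By Jensen's inequality,
\[
\E\,G(\rho x,S)\ge\E\,G(x,M),\qquad \E\,U(S)\le\E\,U(M).
\]
If $p=0$, the first inequality and \eqref{eq:ent} finish the proof.

If $p>0$, let $s=(1-\rho)/(2-\rho)\le\tau$, so that $x=(1-s)\rho x+s\cdot2x$. The bounds on $R$ give
\[
\E\,G(2x,S)\ge-3-\E\,U(M)/\eta\ge\E\,G(x,M)-5.
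\]
By concavity in $x$,
\[
\E\,G(x,S)\ge(1-s)\,\E\,G(\rho x,S)+s\,\E\,G(2x,S)\ge\E\,G(x,M)-5\tau.
\]
Combining this with \eqref{eq:ent} proves the lemma.
\end{proof}

Taking $\pi$ uniform shows that $\cE$ is finite somewhere on $\cS$. By Lemma~\ref{lem:basic} and strong concavity, the maximizer in line~\ref{line:plan} exists, is unique, and depends continuously on the past gradient estimates.

\begin{proposition}\label{prop:main}
Assume \eqref{eq:cond} and let $\epsilon\le1$. Suppose that, given the past and $(w_t,u_t)$, the mean of $r_t$ is within $1/A$ of $R(x_t,a_t)+b_0$ for some constant $b_0$. Then Algorithm~\ref{alg} with the parameters \eqref{eq:par} satisfies
\[
\sup_\pi Q(\pi)-\frac1T\sum_{t=1}^T\E\,Q(\pi_{S_t})\le\epsilon.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a concave surrogate.} Define
\[
G_\xi(x,y)=\E_uG(x,(1-\xi)y+\xi u),\qquad J(S)=\E\,G_\xi(x,S(w))+\cE(S)/\eta.
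\]
The policy $\pi_S$ is admissible, because its first $i$ coordinates depend on $x$ only through $x_{\le p_i}$. Conditioning on $u$ does not increase entropy. Lemma~\ref{lem:basic} therefore gives $h(\pi_S)\ge h_\gamma+\cE(S)+d\log(1-\xi)$, and so
\begin{equation}\label{eq:s1}
Q(\pi_S)\ge J(S)-2\xi B.
\end{equation}
By concavity, $G_\xi(x,y)\ge G(x,y)-2\xi B\omega(x)$. Fix a policy $\pi$ with $Q(\pi)>-\infty$, and let $S^\circ$ be the map from Lemma~\ref{lem:smooth2}. Then
\begin{equation}\label{eq:s2}
J(S^\circ)\ge Q(\pi)-\tau\Gamma-4\xi B.
\end{equation}

\emph{Step 2: the gradient and its estimate.} The density $\varphi$, extended by zero, is continuously differentiable. Differentiating the convolution gives
\[
\nabla_yG_\xi(x,y)=\frac{1-\xi}{\xi}\,\E_u\big[G(x,(1-\xi)y+\xi u)\,\psi(u)\big].
\]
Let $g_t(w)=\nabla_yG_\xi(x,S_t(w))$. Then $|g_t(w)|\le B\omega(x)\sqrt{10d}/\xi$, so $\|g_t\|\le L$. Since $G_\xi(x,\cdot)$ is concave on $\cA$,
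\begin{equation}\label{eq:s3}
J(S^\circ)-J(S_t)\le\ip{g_t}{S^\circ-S_t}+(\cE(S^\circ)-\cE(S_t))/\eta.
\end{equation}

Let $\Pi$ be the projection onto polynomials of degree at most $k$; its kernel is $K$. Let $\E_t$ denote expectation given the past. Since $\E\psi(u)=0$, the constant $b_0$ does not affect the mean of $\hat g_t$. Thus
\[
\E_t\hat g_t=\Pi(g_t+e_t),\qquad \|e_t\|\le\frac{\sqrt{10d}}{A\xi}\le\frac LA,
\]
where $e_t$ comes from the bias of the rating.

The identity $\E[x_i^2H_\alpha^2]=2\alpha_i+1$ gives $\E[\omega(x)^2H_\alpha(w)^2]\le4(k+1)$ for $|\alpha|\le k$. Also $\|K(w,\cdot)\|^2=K(w,w)$, and $u_t$ is independent of $w_t$. Hence
\[
\E_t\|\hat g_t\|^2\le\frac{10dB^2}{\xi^2}\,\E\big[\omega(x)^2K(w,w)\big]\le NL^2.
\]

\emph{Step 3: high degrees.} We have $S^\circ-S_t=P_\tau(M^\circ-M_t)$ for triangular maps with $\|M^\circ-M_t\|\le2\varrho$. By Lemma~\ref{lem:facts}(b) and the choice of $k$,
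\begin{equation}\label{eq:tail}
|\ip{g_t}{(I-\Pi)(S^\circ-S_t)}|\le2\varrho Le^{-\tau(k+1)}\le2\varrho L/A.
\end{equation}
Together with the bound on $e_t$, this gives
\begin{equation}\label{eq:s4}
\ip{g_t}{S^\circ-S_t}\le\E_t\ip{\hat g_t}{S^\circ-S_t}+4\varrho L/A.
\end{equation}

\emph{Step 4: summation.} Insert \eqref{eq:s4} into \eqref{eq:s3}, sum over $t$, and apply Lemma~\ref{lem:rda} with $F=\cE/\eta$. We obtain
\[
J(S^\circ)-\frac1T\sum_t\E J(S_t)\le\frac{4\varrho L}{A}+\frac{\lambda\varrho^2}{2T}+\frac{NL^2}{2\lambda}
=\frac{4\varrho L}{A}+\varrho L\sqrt{\frac NT}\le\frac{5\varrho L}{A}.
\]
Here $\varrho L=60\sqrt{10}\,d^2B^2/\epsilon\le A\epsilon/10$. With \eqref{eq:s1} and \eqref{eq:s2}, we conclude that
\[
Q(\pi)-\frac1T\sum_t\E\,Q(\pi_{S_t})\le\tau\Gamma+6\xi B+\frac\epsilon2=\frac{9\epsilon}{10}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\eta<\epsilon$, output $\pi_0$. Its gap is $\eta^{-1}\log\E_{\pi_0}e^{\eta(R-\E_{\pi_0}R)}\le\eta/8$ by Hoeffding's lemma.

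Now assume $\eta\ge\epsilon$. Choose $a^\circ$ with $U(a^\circ)=0$. Convexity gives $U((a+a^\circ)/2)\le U(a)/2$, and hence $\int e^{-U/2}\le2^d\int e^{-U}$. For $\Lambda=2(\eta+d+\log(8/\epsilon^2))$, Markov's inequality yields
\[
\pi^*(U>\Lambda)\le e^\eta\,\pi_0(U>\Lambda)\le e^\eta\,2^de^{-\Lambda/2}\le\epsilon^2/8.
\]
So $\pi^*$ conditioned on the convex body $\{U\le\Lambda\}$ has gap at most $-\eta^{-1}\log(1-\epsilon^2/8)\le\epsilon/4$.

Apply Proposition~\ref{prop:main} on this body, with $p=0$ and accuracy $\epsilon/2$. We have $B=O(d/\epsilon^2)$ and $\Gamma=d/\eta\le d/\epsilon$. Thus $A$ and $k+1$ are at most $(d/\epsilon)^C$, and $k\le Cd\log(d/\epsilon)/(\eta\epsilon)$. The value of $T$ in \eqref{eq:par} gives the stated bound. The reward was required to be concave only through $G=R-U/\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ctx}}

\begin{proof}
\emph{Upper bound.} Apply Proposition~\ref{prop:main} with $\Lambda=0$ and $B\le1+d$. Then $k\le C\epsilon^{-1}(1+d/\eta)\log(d/\epsilon)$ and $N\le(k+1)(p+d+1)^k$, which gives the claim.

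\emph{Lower bound.} The model contains the instances of Theorem~\ref{thm:lower}. They give $\log T_p^*\ge cd/(\eta\epsilon)$ whenever $d/(\eta\epsilon)$ exceeds a universal constant. It therefore suffices to prove $\log T_p^*\ge c/\epsilon$.

Take the context dimension $b=\lfloor1/(40000\epsilon)\rfloor\le p$, which is large when $\epsilon$ is small. Use the polytope $\cK\subset\RR^b$ and its caps with $s=1/(128b)$. Write $y=x/\sqrt b$. For independent fair bits $\theta_i$, define on $\cA=[0,3]^d$
\[
\phi(x)=\max_i\,(1-s\theta_i)\ip{v_i}{y},\qquad
R(x,a)=-\frac{\max\{a_1,2\phi(x)-a_1\}}3=-\frac{|a_1-\phi(x)|+\phi(x)}3.
\]
The function $\phi$ is convex and satisfies $0\le\phi\le|y|$. Thus Assumption~\ref{ass:ctx} holds with noiseless ratings.

Let $\bar y=y/\max_i\ip{v_i}{y}\in\partial\cK$. The value $\phi(x)$ depends only on the bits of the caps containing $\bar y$. Reveal these bits for every training context.

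Call $x$ \emph{good} if $\bar y$ lies in exactly one cap. The hyperplanes of all facets of $\cK$ are at distance $1$ from the origin. So the density of $\bar y$ with respect to surface measure is proportional to $|\bar y|^{-b}$. The contraction in Lemma~\ref{lem:caps}(b) maps facet $i$ into the good part of that facet. It does not increase norms, and it multiplies area by $(1-1/b)^{b-1}\ge1/e$. Hence $x$ is good with probability at least $1/e$.

By Lemma~\ref{lem:caps}(a), the points of $\partial\cK$ in the caps revealed by one context have directions within distance $1/3$ of the direction of that context. By Lemma~\ref{lem:facts}(c), these directions have probability at most $e^{-b/3}$. Moreover, $|y|$ is independent of the direction and lies in $[1/2,2]$ with probability at least $1/2$. Suppose that $T\le e^{b/3}/20$. Given the transcript, a fresh context is then good, has an unrevealed cap $C_i$, and satisfies $|y|\in[1/2,2]$, with probability at least $\frac12(\frac1e-\frac1{20})\ge\frac18$.

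For such a context, $\phi(x)=(1-s\theta_i)\ip{v_i}{y}$ takes two equally likely values $m_0,m_1\in[1/3,2]$. They satisfy $\Delta:=|m_0-m_1|\ge s/3$. The two optimal policies are $\nu_j\propto e^{-\kappa|a_1-m_j|}$, where $\kappa=\eta/3$. Since $\eta\ge1/\epsilon\ge40000b$, we have $\kappa\Delta\ge12$. Each normalizing integral over $a_1$ is at least $1/\kappa$, so
\[
\int\sqrt{\nu_0\nu_1}\le\kappa\int_\RR e^{-\kappa(|v-m_0|+|v-m_1|)/2}\,dv=(2+\kappa\Delta)e^{-\kappa\Delta/2}\le e^{-\kappa\Delta/4}.
\]
By Lemma~\ref{lem:gibbs}, every policy has conditional expected gap at least $\kappa\Delta/(4\eta)\ge s/36$ at this context. The overall expected gap is therefore at least $s/288=1/(36864b)>\epsilon$. Hence $T_p^*>e^{b/3}/20$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:lip}}

\begin{proof}
Run Algorithm~\ref{alg} with $k=\lfloor\tau^{-1}\log(5/\epsilon)\rfloor$, and define $N$, $T$ and $\lambda$ from this $k$. In the proof of Proposition~\ref{prop:main}, the size of $k$ was used only to bound the left side of \eqref{eq:tail} by $2\varrho L/A\le\epsilon/5$. That pairing is invariant under affine changes of the action coordinates. In the original coordinates, $|g_t|\le1$ and $|M^\circ-M_t|\le1$. So the pairing is at most $e^{-\tau(k+1)}\le\epsilon/5$, and the proof goes through. Since $\Gamma\le6$ and $B\le2$, the number of episodes is $(p+d+1)^{O(\epsilon^{-1}\log(1/\epsilon))}$.
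\end{proof}

\section{Proofs from Section~\ref{sec:rlhf}}

\begin{proof}[Proof of Theorem~\ref{thm:pref}]
A comparison can be simulated from two exact evaluations of $R$. Lemma~\ref{lem:block} allows $2e^{b/2}$ evaluations, so the proof of Theorem~\ref{thm:lower} applies unchanged.

For the upper bound, fix $a_0\in\cA$. In round $t$, compare $a_t$ with $a_0$ a total of $n=\lceil9A^2\rceil$ times. Clip the empirical frequency to $[\sigma(-1),\sigma(1)]$, and let $r_t$ be its image under $\sigma^{-1}$. Then $|r_t|\le1$. Since $\sigma^{-1}$ is $6$-Lipschitz on this interval, the conditional mean of $r_t$ is within $3/\sqrt n\le1/A$ of $R(a_t)-R(a_0)$. Proposition~\ref{prop:main} applies with $b_0=-R(a_0)$. The rest of the proof of Theorem~\ref{thm:upper} is unchanged, and the sample size grows by the factor $n\le(d/\epsilon)^C$.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[Gibbs variational principle]\label{lem:gibbs}
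For bounded $R$ and $\pi^*\propto\pi_0e^{\eta R}$, every distribution $\pi$ satisfies
\[
\E_\pi R-\eta^{-1}\KL(\pi\|\pi_0)=\eta^{-1}\log\E_{\pi_0}e^{\eta R}-\eta^{-1}\KL(\pi\|\pi^*).
\]
For positive densities $\nu_0,\nu_1$, we have $\frac12\KL(\pi\|\nu_0)+\frac12\KL(\pi\|\nu_1)\ge-\log\int\sqrt{\nu_0\nu_1}$.
\end{lemma}

\begin{proof}
The identity follows by expanding $\KL(\pi\|\pi^*)$. In the inequality, the difference of the two sides is $\KL(\pi\|\nu)$ for $\nu\propto\sqrt{\nu_0\nu_1}$.
\end{proof}

\begin{lemma}[Standard facts]\label{lem:facts}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item A translation and an invertible lower-triangular linear map place any convex body in $\RR^d$ between the centered balls of radii $\sqrt d$ and $d^{3/2}$.
\item $P_\tau$ preserves Gaussian expectations, and $P_\tau H_\alpha=e^{-\tau|\alpha|}H_\alpha$. For bounded $f$, the function $P_\tau f$ is smooth and $|\partial_iP_\tau f|\le\|f\|_\infty/\sqrt{e^{2\tau}-1}$. For fixed $w$, both $P_\tau f(w)$ and $\partial_iP_\tau f(w)$ are continuous linear functionals of $f\in L^2(\gamma)$.
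\item If $e$ is uniform on the unit sphere of $\RR^b$, then $\mathbb P(e_1\ge t)\le e^{-bt^2/2}$ for $0\le t<1$.
\end{enumerate}
\end{lemma}

Part (a) is John's theorem, that every convex body lies between an ellipsoid and its dilate by $d$, combined with a Cholesky factorization. For this and for (c), see \citet{ball97}. For the Hermite expansion in (b), see \citet[Chapter 11]{od14}. The other statements in (b) follow by differentiating the Gaussian kernel.

\begin{lemma}[Regularized dual averaging, after \citealt{xiao10}]\label{lem:rda}
Let $\cS$ be a convex subset of the ball of radius $\varrho$ in a Hilbert space. Let $F:\cS\to[-\infty,\infty)$ be concave and finite somewhere. Suppose that $S_t$ maximizes
\[
\Psi_t(S)=\sum_{j<t}\ip{\hat g_j}{S}+tF(S)-\frac\lambda2\|S\|^2
\]
over $\cS$. Then every $S\in\cS$ satisfies
\[
\sum_{t=1}^T\big(\ip{\hat g_t}{S-S_t}+F(S)-F(S_t)\big)\le\frac{\lambda\varrho^2}{2}+\frac1{2\lambda}\sum_{t=1}^T\|\hat g_t\|^2.
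\]
\end{lemma}

\begin{proof}
Put $V_0=0$ and $V_t=\sup_{S\in\cS}\{\Psi_t(S)+\ip{\hat g_t}{S}\}$. Strong concavity gives $\Psi_t(S)\le\Psi_t(S_t)-\frac\lambda2\|S-S_t\|^2$. Therefore
\[
V_t\le\Psi_t(S_t)+\ip{\hat g_t}{S_t}+\frac{\|\hat g_t\|^2}{2\lambda}\le V_{t-1}+F(S_t)+\ip{\hat g_t}{S_t}+\frac{\|\hat g_t\|^2}{2\lambda}.
\]
Sum over $t$ and use $V_T\ge\sum_t(\ip{\hat g_t}{S}+F(S))-\lambda\varrho^2/2$.
\end{proof}

\end{document}
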